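# Nucleation and Growth in Dynamic Sparse Covariance Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time-varying covariances whose sparse spatial components drift: coordinates join a component, stay for one unit of time, and leave. When $s$ of $P$ coordinates are active, order $s\log P$ samples per unit suffice for estimation, whereas efficient methods for sparse principal components are believed to need polynomially more. We show that the length $T$ of the recording decides whether this gap exists. We derive the exact limiting Bayes risk, which is the same for every diverging $T$. If the loadings have tail exponent $\kappa>4$ and $T\gg s^{\kappa/2-1}$, a polynomial-time algorithm attains this risk, with no initial estimate and with as few as one subject. If $T$ is below this length by a polylogarithmic factor and $s\le P^{2/(\kappa+2)}$, then under the bipartite planted clique conjecture no polynomial-time estimator improves on zero.

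**Keywords:** Dynamic covariance; Sparse principal component analysis; Statistical–computational gap; Threshold saturation; Planted clique.

## 1 Introduction

Dynamic functional connectivity is often described by a few sparse spatial components with time-varying weights. Tsai, Kolar & Koyejo (2020) fit such a factorization, $V\mathrm{diag}(a_j)V^T$, by spectral initialization and projected gradient descent. Their guarantee needs a number of subjects at least proportional to the dimension. Their initialization pools the whole recording, which works because $V$ never changes. They close by asking for low-rank models whose spatial components at different times are similar without being equal.

Drift seems to make the problem harder for algorithms. If a support turns over in one unit of time, then only about one unit of data involves the current component. Each unit is a sparse principal component problem. With $s$ of $P$ coordinates active, order $s\log P$ samples are enough for exhaustive search, but known efficient methods need polynomially more. One would therefore expect a long recording to be a long sequence of hard problems.

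We show that this expectation fails beyond a critical length. In a long recording, one coordinate eventually carries a constant share of a component, for one unit of time. This *hub* is visible from its variance, and it exposes the coordinates active alongside it. They expose their successors, and a front of correct recovery moves through the rest of the data. The front advances at every sample size above the statistical threshold, and it leaves behind a Bayes-optimal estimate.

Our contributions are an exact formula for the Bayes risk, a polynomial-time algorithm that attains it in long recordings, and a reduction showing that shorter recordings are hard. Together they locate a computational phase transition in the recording length, up to polylogarithmic factors. Remote data do not change the limiting Bayes risk, yet they decide whether it can be attained efficiently.

## 2 Background

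### 2.1 Notation

The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. We write $a\wedge b=\min(a,b)$, $a_+=\max(a,0)$ and $[P]=\{1,\dots,P\}$. The matrix $U_A$ keeps the rows of $U$ indexed by $A$, padded with zeros when convenient. Limits are taken as $P\to\infty$, and unnamed constants may depend on any quantity held fixed.

### 2.2 Problem Statement

The recording lasts $T$ units of time, with $\tau$ time points per unit. Put $J=T\tau$ and $t_j=j/\tau$. There are $N\ge1$ subjects, and so $n=N\tau$ samples per unit.

Independently for each coordinate $i\in[P]$ and component $k\in[K]$, *episodes* begin at the points $b$ of a Poisson process of rate $s/P$ on $(-1,T]$. Each episode has an independent amplitude $\xi$ and is *alive* on $(b,b+1)$. Given an envelope $h$ and weights $a_1,\dots,a_K$, define

$$
V_{ik}(t)=s^{-1/2}\sum_{\text{episodes of }(i,k)}\xi\,h(t-b),\qquad U(t)=V(t)\,\mathrm{diag}\{a_k(t/T)\}^{1/2}.
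$$

Write $U_j=U(t_j)$ and $\Sigma_j^\star=U_jU_j^T$. At time $t_j$ each subject provides

$$
x=U_jg+z,\qquad g\sim\mathcal N(0,I_K),\quad z\sim\mathcal N(0,I_P),
$$

with all $g$ and $z$ independent. Each column of $V(t)$ has about $s$ nonzero entries. The process $V$ is stationary, and its values more than one unit apart are independent.

The risk of an estimator, averaged over episodes and data, is

$$
\mathcal R(\hat\Sigma)=J^{-1}\sum_{j=1}^JE\|\hat\Sigma_j-\Sigma_j^\star\|_F^2 .
$$

Throughout, $L=\log(P/s)$.

### 2.3 Related work

Chen & Leng (2016) and Hu & Yao (2021) estimate time-varying sparse covariances and eigenvectors by local smoothing. Subspace tracking, as in Lois & Vaswani (2014), starts from a supplied estimate. For a fixed component, thresholding variances gives an efficient start (Johnstone & Lu, 2009), and a good start can be refined with order $s\log P$ samples (Yuan & Zhang, 2013). Reductions from planted clique indicate that the start cannot be found so cheaply (Berthet & Rigollet, 2013; Brennan & Bresler, 2019).

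The closest idea to ours is spatial coupling. In coding and compressed sensing, one designs a chain of coupled systems and inserts a seed, after which iterative decoding reaches the information-theoretic threshold (Krzakala et al., 2012; Donoho et al., 2013; Kudekar et al., 2015). The analogy with crystal growth comes from this literature. Barbier et al. (2018) use a seeded, coupled spiked matrix as a proof device. In our model the coupling is the drift of the signal itself, and the seed must arise by chance. To our knowledge, the resulting transition in recording length is new. Lemma 4.4 adapts the potential argument of Kudekar et al. (2015).

Exact thresholds for static sparse spikes were found by Barbier et al. (2020) and Niles-Weed & Zadik (2020). Lee et al. (2025) give a variational risk formula for planted subgraphs. Our statistical lower bound uses the planting trick of Achlioptas & Coja-Oghlan (2008) in the manner of Mossel et al. (2022). Our reduction uses Gaussianization, cloning and random rotations (Ma & Wu, 2015; Brennan et al., 2018). It must also reuse one hidden direction throughout the recording and reproduce the large loadings that are visible but too weak to start a front.

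## 3 Methodology

### 3.1 Nucleation and growth algorithm

*Unit* $w$ is the interval $(w,w+1]$, and *window* $w$ is $(w,w+2]$. Split each unit into $B$ *blocks* of consecutive time points, with sizes differing by at most one. Block $q$ has $n_q$ samples, and $X_{A,q}$ is the $|A|\times n_q$ matrix of its coordinates in $A$.

The algorithm keeps a list $\mathcal C_w$ of coordinates for each unit. It estimates the latent factors from the listed coordinates. It then admits any coordinate that has a large variance or is correlated with the estimated factors.

> **Algorithm 1: Step at window $w$**
>
> For each block $q$ of the window, with $\mathcal C$ the list of its unit, let $\Pi_q$ project onto the top $K\wedge|\mathcal C|$ right singular vectors of $X_{\mathcal C,q}$.
>
> Simultaneously for all $i\notin\mathcal C_w\cup\mathcal C_{w+1}$, *admit $i$ at $w$* if
> $$\sum_q\|X_{i,q}\|_2^2>4n\qquad\text{or}\qquad\sum_q\|X_{i,q}\Pi_q\|_2^2>2L+2L^{1/2}.$$
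> Add each admitted coordinate to $\mathcal C_{w-1},\mathcal C_w,\mathcal C_{w+1},\mathcal C_{w+2}$.

> **Algorithm 2: Dynamic covariance estimation**
>
> Start with empty lists.
>
> For each *stage* $w_0=0,\dots,T-2$, make $R$ *passes*. A pass applies Algorithm 1 to $w=w_0,\dots,(w_0+R)\wedge(T-2)$ in turn.
>
> For $j$ in block $q$, with final list $\mathcal C$, form $\hat\Sigma_j$ from the top $K\wedge|\mathcal C|$ eigenpairs of $n_q^{-1}X_{\mathcal C,q}X_{\mathcal C,q}^T-I$. Clip the eigenvalues to $[0,c]$ and pad with zeros.

### 3.2 Selection of tuning parameters

We take $B=\tau\wedge\lfloor L^{1/4}\rfloor$ and $R=\lceil L\rceil$, and $c$ is any upper bound on the weights. The algorithm uses $K$, $s$, $\tau$ and $c$. It does not use the envelope, the weights or the amplitude distribution. Its running time is linear in $T$ and polynomial in $P$ and $n$.

## 4 Theory

### 4.1 Preliminaries

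Let $\zeta$ be the nonincreasing quantile function of $\xi^2$. Give each episode a *rank* $u$, uniform on $(0,1)$, such that $\xi^2=\zeta(u)$. The strongest fraction $p$ of the episodes carries the energy

$$
\psi(p)=\int_0^{p\wedge1}\zeta(u)\,du=\inf_{\lambda\ge0}\{\lambda p+E(\xi^2-\lambda)_+\},\qquad p\ge0. \tag{4.1}
$$

Put $H(m)=m-\log(1+m)$ and $Q(m)=H'(m)=m/(1+m)$. For a normalized sample size $\gamma$, define

$$
\Phi_a(p)=\gamma H\{a\psi(p)\}-p .
$$

The first term measures the evidence supplied by these episodes, and the second is the cost of locating them. When the maximizer of $\Phi_a$ is unique, we call it $p^\star(a)$.

### 4.2 Assumptions and Main Results

**Assumption 1.** The rank $K$, the envelope, the weights and the law of $\xi$ are fixed. The envelope is Lipschitz on $\mathbb R$, positive on $(0,1)$ and zero elsewhere, with $\int h^2=1$. Each $a_k:[0,1]\to(0,c]$ is continuous. We have $E\xi^2=1$ and $\mathrm{pr}(|\xi|>y)\asymp y^{-\kappa}$ as $y\to\infty$, for some $\kappa>4$.

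**Assumption 2.** We have $s=P^\alpha$ with $\alpha\in(0,1)$ fixed, $\tau\to\infty$, $T\to\infty$, and $n/(2sL)\to\gamma\in(0,\infty)$.

**Assumption 3.** For each $k$ and almost every $\bar t\in(0,1)$, the function $\Phi_{a_k(\bar t)}$ has a unique maximizer.

Assumption 3 holds for almost every $\gamma$. Indeed, $\max\Phi_a$ is convex in $\gamma$, and the maximizer is unique wherever this maximum is differentiable. Fubini's theorem then gives the claim.

Define

$$
\mathcal R_0=\sum_k\int_0^1a_k(\bar t)^2\,d\bar t,\qquad
\mathcal R^\star=\sum_k\int_0^1a_k(\bar t)^2\big[1-\psi\{p^\star(a_k(\bar t))\}^2\big]\,d\bar t,\qquad
T_c=s^{\kappa/2-1}.
$$

The zero estimator has limiting risk $\mathcal R_0$. The first result shows that the optimal risk does not depend on how fast $T$ grows.

**Theorem 4.1 (Bayes risk).** *Under Assumptions 1–3, $\inf_{\hat\Sigma}\mathcal R(\hat\Sigma)\to\mathcal R^\star$, where the infimum is over all estimators.*

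**Theorem 4.2 (Long recordings).** *Under Assumptions 1–3, if $T/T_c\to\infty$, then the output of Algorithm 2 satisfies $\mathcal R(\hat\Sigma)\to\mathcal R^\star$.*

For the converse we use the bipartite planted clique conjecture (Brennan & Bresler, 2020, Conjecture 2.3). As usual for Gaussian reductions, we work with real arithmetic. Evaluating $h$ or $a_k$, and sampling a Gaussian variable or $\xi$, each have unit cost.

**Assumption 4.** Let $n_1,n_2\to\infty$ be polynomial in one another, with $k_1=o(n_1^{1/2})$ and $k_2=o(n_2^{1/2})$. Along no such sequence can a randomized polynomial-time test distinguish, with vanishing error, a uniform matrix in $\{0,1\}^{n_1\times n_2}$ from one in which a uniformly chosen $k_1\times k_2$ submatrix is set to one.

**Theorem 4.3 (Short recordings).** *Under Assumptions 1, 2 and 4, there is a constant $C=C(\kappa)$ such that, if*
$$T\le (T_c\wedge P/s^2)\,L^{-C},$$
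*then every randomized polynomial-time estimator satisfies $\liminf\mathcal R(\hat\Sigma)\ge\mathcal R_0$.*

When $\alpha\le2/(\kappa+2)$ we have $T_c\le P/s^2$. The best polynomial-time risk then falls from $\mathcal R_0$ to the Bayes risk as $T$ crosses $T_c$, up to polylogarithmic factors.

As an example, take $K=1$, $a_1\equiv1$, $s=P^{1/4}$ and Pareto amplitudes with $\kappa=6$, so that $\psi(p)=p^{2/3}$. Since $Q(m)/m^{1/2}$ increases on $(0,1]$, so does $H(m)/m^{3/2}$. Hence the Bayes risk tends to one for $\gamma<1/(1-\log2)$ and to zero for larger $\gamma$. For each such larger $\gamma$, the best polynomial-time risk tends to one if $T\le s^2L^{-C}$ and to zero if $T\gg s^2$.

Theorem 4.3 also limits sliding windows. With constant weights, a fixed sliding-window rule of width $W$ has the same risk at interior times as it has in a recording of length about $WL$. If it runs in polynomial time and $W\le(T_c\wedge P/s^2)L^{-C-1}$, it cannot improve on zero, however long the recording is.

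### 4.3 Propagation of the Front

Theorem 4.2 is proved in two steps. First, hubs, which have $\xi^2\gtrsim s$, arrive at a rate of order $s\cdot s^{-\kappa/2}=1/T_c$, and the variance test finds them. Second, the front started by a hub does not stall.

The second step rests on a deterministic recursion. Fix $a>0$ and $\theta>1$. Let $p_\theta$ be the smallest maximizer of $\gamma H\{a\psi(p)\}-\theta p$, and put $m_\theta=a\psi(p_\theta)$. Starting from $\beta_0=0$, define for $u\in(0,p_\theta)$

$$
m_r(t)=a\int_0^{p_\theta}\zeta(u)\int_{-\infty}^{\beta_r(u)}h(t-b)^2\,db\,du,\qquad
\bar Q_r(b)=\int h(t-b)^2Q\{m_r(t)\}\,dt,
$$

$$
\beta_{r+1}(u)=\sup\big(\{0\}\cup\{b:\gamma a\zeta(u)\bar Q_r(b)>\theta\}\big).
$$

Here $\beta_r(u)$ is the position of the front among episodes of rank $u$, and $m_r(t)$ is the energy recovered at time $t$. Both $m_r$ and $\bar Q_r$ are nonincreasing, and $m_r\le m_\theta$.

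**Lemma 4.4.** *We have $\beta_r\le r$, and $m_r(t)\uparrow m_\theta$ for every $t$.*

Section A proves the lemma and shows that the algorithm keeps pace with the recursion without accumulating errors. Sections B, C and D prove Theorems 4.2, 4.1 and 4.3.

## 5 Discussion

Several questions remain. We do not determine the polynomial-time risk in the polylogarithmic range below $T_c$. When $\alpha>2/(\kappa+2)$, the reduction does not cover lengths between $P/s^2$ and $T_c$. The model assumes isotropic noise and conditionally independent time points, and imaging data would require relaxing both. The results are asymptotic, and we have not evaluated the algorithm numerically.

# Supplementary material

The rows of $U_j$ are independent, with second moment matrix $P^{-1}\mathrm{diag}\{a_k(j/J)\}+O(s/P^2)$ and fourth moments $O\{1/(sP)\}$. Hence, uniformly in $j$,

$$
E\big\|U_j^TU_j-\mathrm{diag}\{a_k(j/J)\}\big\|_F^2\to0. \tag{S.1}
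$$

In particular, $\|U_j\|_F^4$ is uniformly integrable, and so is the loss of any estimator bounded in Frobenius norm. The standard inequalities we use are collected in Section E.

## A Growth of the Lists

### A.1 Proof of Lemma 4.4

If $\beta_r\le r$, then $m_r$ and $\bar Q_r$ vanish on $[r+1,\infty)$, so $\beta_{r+1}\le r+1$. The recursion is monotone and $\beta_1\ge\beta_0$. Thus $\beta_r$ increases to a limit $\beta$, and $m_r,\bar Q_r$ increase to the corresponding functions $m,\bar Q$.

Since $\zeta$ is nonincreasing, so is $\beta$. There is therefore $p'\le p_\theta$ such that $\beta$ is infinite on $(0,p')$ and finite on $(p',p_\theta)$. For $u\in(p',p_\theta)$ and $b>\beta(u)$, we have $\gamma a\zeta(u)\bar Q_r(b)\le\theta$ for all $r$. Letting $r\to\infty$ and $b\downarrow\beta(u)$ gives $\gamma a\zeta(u)\bar Q\{\beta(u)\}\le\theta$.

The function $m$ decreases from $m_\theta$ to $a\psi(p')$, with derivative $-a\int_{p'}^{p_\theta}\zeta(u)h\{t-\beta(u)\}^2du$. Integrating the derivative of $H\{m(t)\}$ gives

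$$
\gamma H(m_\theta)-\gamma H\{a\psi(p')\}=\int_{p'}^{p_\theta}\gamma a\zeta(u)\bar Q\{\beta(u)\}\,du\le\theta(p_\theta-p').
$$

So $p'$ is also a maximizer. Minimality forces $p'=p_\theta$, and hence $m\equiv m_\theta$. ∎

### A.2 False admissions

An admission of $i$ at $w$ is *false* if no episode of $i$ is alive in window $w$. For use in Section C, the lemmas below allow the run to begin with some admissions that are not false and are determined by the episodes.

For a row of pure noise independent of the projectors, the Chernoff bound shows that the test in Algorithm 1 is passed with probability at most

$$
\pi_0=\mathrm{pr}(\chi^2_{2n}>4n)+\mathrm{pr}(\chi^2_{2BK}>2L+2L^{1/2})\le (s/P)\,e^{-\{1-o(1)\}L^{1/2}}.
$$

**Lemma A.1.** *Given the episodes, any $m$ specified coordinates are all falsely admitted at $w$ with probability at most $\{R(R+1)\pi_0\}^m$. For large $P$, the probability of more than $s/L$ false admissions at $w$ is at most $e^{-s/L}$.*

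*Proof.* There are at most $R(R+1)$ steps at window $w$. Prescribe one of them for each of the $m$ coordinates. Consider a modified run in which these coordinates are admitted at their prescribed steps without a test, and are never tested at a window $w'$ with $|w'-w|\le2$.

The algorithm cannot admit a coordinate twice at windows within distance two. So, if the prescribed admissions occur in the true run, the two runs coincide.

In the modified run, the entries of each specified coordinate in window $w$ are unread when the projectors of its prescribed step are computed. These entries are standard Gaussian and independent of all other data. By successive conditioning, all $m$ coordinates would pass their tests with probability at most $\pi_0^m$. Summing over prescriptions gives the first claim.

For the second, take $m=\lceil s/L\rceil$ and use $\binom Pm\le(ePL/s)^m$. ∎

### A.3 Regularity of a stretch

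Fix $\bar t\in(0,1)$ and abbreviate $a_k(\bar t)$ to $a_k$. A *stretch* $\mathcal I$ is a deterministic interval containing $\bar tT$ whose length is both $O(T_c)$ and $o(T)$. The weights converge uniformly to $a_k$ on $\mathcal I$. Adding boundedly many units to a stretch gives another stretch, and we do so whenever needed.

An episode is *isolated* if no other episode on its coordinate begins within distance five of its own beginning.

**Lemma A.2.** *For each $\delta>0$ there are a constant $C$ and an event $\Omega$, of probability at least $1-\delta-o(1)$, on which the following hold throughout $\mathcal I$.*

1. *At most $2Ks$ episodes begin in any unit. They satisfy $\sum\xi^2\le Cs$, at most $C$ lie on one coordinate, and all but $Cs/L$ are isolated.*
2. *Each window has at most $s/L$ false admissions.*
3. *Let $A$ consist of the coordinates with an episode beginning within distance five of block $q$, together with any set of at most $4s/L$ others. The sample second moment matrix of $(g,z_A,x_A)$ over the block is within $C(s/n_q)^{1/2}$, in spectral norm, of its mean given the episodes.*

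*Proof.* The expected number of episodes in $\mathcal I$ with $\xi^2>C_1s$ is $O(C_1^{-\kappa/2})$, which is below $\delta$ for large $C_1$.

Let $Y$ be the sum of $\xi^2/(C_1s)$ over the remaining episodes that begin in one unit. We have $E\xi^4<\infty$, and $e^{\lambda y}-1-\lambda y\le y^2e^\lambda$ for $y\in[0,1]$ and $\lambda\ge0$. Hence $\log Ee^{\lambda(Y-EY)}=O(e^\lambda/s)$. Taking $\lambda=\log s$ gives $\mathrm{pr}(Y>EY+\kappa)=O(s^{-\kappa})$, which survives a union bound over $O(T_c)$ units.

A given coordinate has more than $C$ episodes in a unit with probability at most $(Ks/P)^C$. The number of coordinates with two episodes in eleven consecutive units is binomial with mean $O(s^2/P)=o(s/L)$. Chernoff and union bounds give the rest of part 1.

Part 2 follows from Lemma A.1.

For part 3, condition on episodes satisfying part 1. The vectors are independent and Gaussian, with dimension $O(s)$ and bounded covariance. There are $e^{O(s)}$ choices of $A$ and polynomially many blocks, and $s/n_q=O(L^{-3/4})$. Apply (E.1). ∎

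On $\Omega$, the norm $\|U(t)\|_F$ is bounded, and $U(t)$ varies by $o(1)$ in Frobenius norm within each block. At every moment of the run, the list used in block $q$ lies in a set $A$ as in part 3.

### A.4 One step of the algorithm

An episode is *captured* if its coordinate is listed in every unit in which the episode is alive. Define

$$
\mu_k(t)=\frac{a_k}{s}\sum\xi^2h(t-b)^2,
$$

where the sum is over captured isolated episodes of component $k$. This function only increases as the algorithm runs. On $\Omega$ it is Lipschitz in $t$ with a bounded constant. The *score* of an episode of component $k$ is

$$
\gamma a_k\xi^2\int h(t-b)^2Q\{\mu_k(t)\}\,dt .
$$

**Lemma A.3.** *For each fixed $\Xi$ there is $\eta_P\to0$ such that the following holds on $\Omega$ at every step at a window $w$ in $\mathcal I$. Among isolated episodes that begin in unit $w$, have $\xi^2\le\Xi$, and have score at least $1+\eta_P$ before the step, all but $\eta_Ps$ are captured after it.*

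*Proof.* Suppose first that the coordinate of such an episode lies in $\mathcal C_w\cup\mathcal C_{w+1}$. It was then admitted at some $w'$ with $|w'-w|\le2$. If the episode is alive in window $w'$, it is already captured. Otherwise the admission was false, by isolation. There are at most $5s/L$ episodes of this kind, and all remaining episodes are tested.

*Signal.* Fix a block $q$ with list $\mathcal C$. Let $G$ be the $K\times n_q$ matrix of its latent factors. Let $\bar U$ be $U_{\mathcal C}$ at one time $t_q$ in the block, and put $M=\bar U^T\bar U$. By Lemma A.2,

$$
\hat S=n_q^{-1}X_{\mathcal C,q}X_{\mathcal C,q}^T=I+\bar U\bar U^T+o(1),\qquad
\hat U=n_q^{-1}X_{\mathcal C,q}G^T=\bar U+o(1),
$$

uniformly in spectral norm.

Let $W$ hold the eigenvectors of $\hat S$ beyond the first $K$. Their eigenvalues are $1+o(1)$ by Weyl's inequality, so $\|W^T\bar U\|_2=o(1)$. Therefore

$$
n_q^{-1}G\Pi_qG^T=\hat U^T\hat S^{-1}\hat U-\hat U^TW(W^T\hat SW)^{-1}W^T\hat U=M(I+M)^{-1}+o(1).
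$$

The captured isolated episodes give $M\succeq\{1-o(1)\}\mu_k(t_q)e_ke_k^T$. The map $M\mapsto I-(I+M)^{-1}$ is operator monotone, so row $k$ of $G$ satisfies

$$
n_q^{-1}\|G_k\Pi_q\|_2^2\ge Q\{\mu_k(t_q)\}-o(1).
$$

In this block, the signal part of a tested row is $(a_k/s)^{1/2}\xi h(t_q-b)G_k$, up to a vector of norm $o\{(n_q/s)^{1/2}\}$. Now sum over blocks and use $n/s=\{2\gamma+o(1)\}L$. The projected signal has squared norm at least $2L\{\text{score}-o(1)\}$.

*Noise.* Choose $A\supseteq\mathcal C$ as in Lemma A.2. It contains the tested rows under consideration. Let $Z$ be the noise in the rows $A\setminus\mathcal C$ of the block. This noise is uncorrelated with $x_{\mathcal C}$, so part 3 of that lemma gives

$$
\|Z\Pi_q\|_F^2\le \frac{K\|ZX_{\mathcal C,q}^T\|_2^2}{n_q\lambda_{\min}(\hat S)}=O(s).
$$

When $\mathcal C$ is empty, the signal and noise bounds are both trivial.

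Hence at most $O(Bs/L^{1/2})=o(s)$ of the tested rows have projected noise of squared norm above $L^{1/2}$ in the window. By the triangle inequality all the others are admitted, provided that $\eta_P\to0$ slowly enough. ∎

### A.5 Growth over a stretch

Fix $k$ and $\theta>1$, and use the recursion of Section 4.3 with $a=a_k$. For a constant $\Xi$, put

$$
\epsilon=\frac{\theta-1}{4\gamma a\|h\|_\infty^2\Xi}.
$$

Since $E\xi^4<\infty$, we have $\Xi E(\xi^2;\xi^2>\Xi)\to0$ as $\Xi\to\infty$. We take any $\Xi$ large enough that $aE(\xi^2;\xi^2>\Xi)\le\epsilon/4$, so $\epsilon$ can be arbitrarily small.

Call a time $y$ *secured* if, at the end of the first pass of stage $\lceil y\rceil-1$,

$$
\int_y^{y+1}\{m_\theta-\mu_k(t)\}_+\,dt\le\epsilon .
$$

**Lemma A.4.** *Let $y_0\in\mathcal I$ be determined by the episodes with $\xi^2>\Xi$. On $\Omega$, outside an event of probability $o(1)$, if $y_0$ is secured then at termination $\mu_k(t)\ge m_\theta-\epsilon$ for all $t\in\mathcal I$ with $t\ge y_0+1$.*

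*Proof.* By Lemma 4.4, choose a constant $r_0$ with $m_{r_0}(2)\ge m_\theta-\epsilon/2$. For $r\le r_0$ and $y\in\{y_0,y_0+1,\dots\}\cap\mathcal I$, let $\mathcal E_r(y)$ be the set of episodes of component $k$ with

$$
u<p_\theta,\qquad \xi^2\le\Xi,\qquad 0<b-y<\beta_r(u).
$$

Given $y_0$, this is a Poisson process with bounded amplitudes. For $t\ge y+1$, its energy $as^{-1}\sum\xi^2h(t-b)^2$ has mean at least $m_r(t-y)-\epsilon/4$. Bernstein's inequality on a grid, with the Lipschitz property of $h$, shows that all these energies are uniformly within $o(1)$ of their means, with probability $1-o(1)$.

Suppose that $y$ is secured. We claim that after $r\le r_0$ further passes of the same stage,

$$
\mu_k(t)\ge m_r(t-y)-\epsilon/2\qquad(t\ge y+1). \tag{A.1}
$$

This holds for $r=0$, because $m_0$ vanishes on $[1,\infty)$. Assume it for some $r<r_0$. We have $m_r\le m_\theta$ and $\|h\|_\infty\ge1$, and $Q$ is 1-Lipschitz. So for $b>y$,

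$$
\int h(t-b)^2Q\{\mu_k(t)\}\,dt\ge\bar Q_r(b-y)-2\|h\|_\infty^2\epsilon .
$$

Every episode in $\mathcal E_{r+1}(y)$ therefore has score above

$$
\theta-2\gamma a\Xi\|h\|_\infty^2\epsilon=(1+\theta)/2 .
$$

These episodes begin in $(y,y+r_0]$, and $R>r_0$ for large $P$, so the next pass visits their windows. By Lemmas A.2 and A.3, all but $o(s)$ of them are isolated and are then captured. The exceptions have bounded amplitudes and carry energy $o(1)$. This proves (A.1) for $r+1$.

Taking $r=r_0$ gives $\mu_k\ge m_\theta-\epsilon$ on $[y+1,y+2]$. Thus $y+1$ is secured with the same $\epsilon$, and induction on $y$ completes the proof. ∎

**Lemma A.5.** *For any deterministic $t_j\in\mathcal I$, on $\Omega$ and outside an event of probability $o(1)$,*

$$
\|\hat\Sigma_j-\Sigma_j^\star\|_F^2\le\sum_k\{a_k^2-\mu_k(t_j)^2\}+o(1).
$$

*Proof.* Write $U=U_j$, and let $\mathcal C$ be the final list. By (S.1), $\|U\|_2^2\le c+o(1)$ with probability $1-o(1)$. Since $\hat S-I=U_{\mathcal C}U_{\mathcal C}^T+o(1)$, truncation and clipping change this matrix by $o(1)$ in spectral norm. The difference $\hat\Sigma_j-U_{\mathcal C}U_{\mathcal C}^T$ has rank at most $2K$, so it is also $o(1)$ in Frobenius norm. Finally,

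$$
\|UU^T-U_{\mathcal C}U_{\mathcal C}^T\|_F^2=\|U^TU\|_F^2-\|U_{\mathcal C}^TU_{\mathcal C}\|_F^2,
$$

and the $k$th diagonal entry of $U_{\mathcal C}^TU_{\mathcal C}$ is at least $\mu_k(t_j)-o(1)$. ∎

## B Proof of Theorem 4.2

Fix $\bar t\in(0,1)$ at which all $K$ maximizers are unique, and let $j=\lceil\bar tJ\rceil$. Fix $\theta$ and $\Xi$ as in Section A.5. Since $h>0$ on $(0,1)$, there is a constant $C_0$ such that, for every $k$,

$$
a_kC_0\ge4,\qquad\int_0^1\{m_\theta-a_kC_0h(t)^2\}_+\,dt\le\epsilon .
$$

Call an episode a hub if $\xi^2\ge C_0s$. Hubs of component $k$ arrive at a rate of order $1/T_c$. Given $\delta>0$, choose $C_2$ so that one begins in $[t_j-C_2T_c,\,t_j-3]$ with probability at least $1-\delta$. Because $T/T_c\to\infty$, the interval $[t_j-C_2T_c,\,t_j+1]$ is a stretch.

Let the first such hub begin at $y_0$, in unit $w$. Given that it exists, the following hold with probability $1-o(1)$.

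- It is isolated, since the expected number of nonisolated hubs in the stretch is $O(s/P)$.
- Its coordinate is not falsely admitted within distance two of $w$, by Lemma A.1 with $m=1$.
- Its sum of squares over window $w$ exceeds $4n$. The mean of this sum is at least $\{6-o(1)\}n$, and Chebyshev's inequality applies.

The hub is then captured by the end of the first pass of stage $w$, so $y_0$ is secured.

Apply Lemma A.4 to each component, and then Lemma A.5. The exceptional probability is $O(\delta)+o(1)$, and the loss is uniformly integrable. Let $P\to\infty$, then $\delta\to0$, then $\Xi\to\infty$, and finally $\theta\downarrow1$. Uniqueness gives $p_\theta\to p^\star(a_k)$, so

$$
\limsup E\|\hat\Sigma_j-\Sigma_j^\star\|_F^2\le\sum_ka_k^2\big[1-\psi\{p^\star(a_k)\}^2\big]=:\mathcal R^\star(\bar t).
$$

The expected losses are uniformly bounded. Integrating over $\bar t$ with the reverse Fatou lemma gives $\limsup\mathcal R(\hat\Sigma)\le\mathcal R^\star$. The matching lower bound is proved next. ∎

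## C Proof of Theorem 4.1

Cut the recording into segments of length $T_0=\lfloor L\wedge T^{1/2}\rfloor$, ignoring a negligible remainder. Fix $\bar t$ as in Section B, and let $(w,w+T_0]$ be the segment containing $\bar tT$. Write $p_k=p^\star(a_k)$. By Fatou's lemma and its reverse, it suffices to show that the optimal average risk over this segment tends to $\mathcal R^\star(\bar t)$.

### C.1 Lower bound

*Step 1: side information.* Call an episode *inner* if it begins in $[w,w+T_0-1]$. Let $F$ be the set of coordinates that have at least one of the following:

- an inner episode of some component $k$ with $u<p_k$;
- two inner episodes;
- a noninner episode alive during the segment.

Reveal all noninner episodes and all episodes on $F$. This can only lower the optimal risk, and it makes the data outside the segment irrelevant.

Given this information, the coordinates outside $F$ are independent. Each has at most one hidden episode, and has one with probability at most $\rho=KsT_0/P$. Let $\pi$ be this conditional prior, and let $S$ be the set of coordinates with a hidden episode.

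For $D\subseteq S$, put $U^D=U_{F\cup D}$ and $M_D(t)=U^D(t)^TU^D(t)$. Let $\Lambda(\cdot)$ be the likelihood ratio of the data in the segment relative to the loadings $U^\emptyset$. Extend $H$ to matrices by $H(M)=\mathrm{tr}\,M-\log\det(I+M)$.

The ratio $\Lambda(U^D)$ depends only on the rows $F\cup D$. The Gaussian relative entropy formula and the chain rule give

$$
I(D):=E\{\log\Lambda(U^D)\mid U\}=\frac N2\sum_j\big[H\{M_D(t_j)\}-H\{M_\emptyset(t_j)\}\big].
$$

*Step 2: no large hidden set supplies enough evidence.* For each $k$ and each fixed square-integrable $f$,

$$
s^{-1}\sum_{\text{episodes of }k}f(u)h(t-b)^2\to\int_0^1f
$$

in probability, uniformly over the segment. This follows from Chebyshev's inequality on a grid of mesh $s^{-1/8}$.

Over coordinates with two or more episodes beginning in $(w-1,w+T_0]$, the sum of $s^{-1}(\sum|\xi|)^2$ has mean $O(T_0^2s/P)=o(1)$. So, with probability $1-o(1)$, we have $|S|\le2KsT_0$, the norms $\|U(t)\|_F$ are bounded, and

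$$
M_\emptyset(t)=\mathrm{diag}\{a_k\psi(p_k)\}+o(1)\qquad(w+1\le t\le w+T_0-1). \tag{C.1}
$$

Next use $\xi^2\le\lambda+(\xi^2-\lambda)_+$. Finitely many values of $\lambda$ approximate the infimum in (4.1) uniformly on $[0,2]$. Hence, uniformly over $t$ and over all sets $\mathcal E$ of episodes of one component,

$$
s^{-1}\sum_{\mathcal E}\xi^2h(t-b)^2\le\psi\Big\{s^{-1}\sum_{\mathcal E}h(t-b)^2\Big\}+o(1). \tag{C.2}
$$

Let $d_k(t)=s^{-1}\sum h(t-b)^2$, summed over the hidden episodes of component $k$ on $D$. Put $d=\sum_kd_k$, which is at most $2K$. The matrix $M_D-M_\emptyset$ is diagonal. Apply (C.2) to these hidden episodes together with the episodes having $u<p_k$. For $t$ as in (C.1), this gives

$$
\gamma\{H(M_D)-H(M_\emptyset)\}\le d+\sum_k\{\Phi_{a_k}(p_k+d_k)-\Phi_{a_k}(p_k)\}+o(1).
$$

Fix $\delta>0$. The last sum is never positive. By uniqueness of the maximizers, it is bounded away from zero when $d\ge\delta/2$.

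The average of $d(t_j)$ over the segment is $|D|/(sT_0)+o(1)$. If $|D|\ge\delta sT_0$, then $d\ge\delta/2$ at a fraction at least $\delta/(5K)$ of the time points. The two end units are negligible, and $N\tau T_0/2=\{\gamma+o(1)\}sT_0L$. So there is $c_\delta>0$ such that

$$
I(D)\le L|D|-2c_\delta sT_0L\qquad\text{whenever }|D|\ge\delta sT_0 .
$$

Given $U$, the variable $\log\Lambda(U^D)-I(D)$ is a sum of $nT_0$ independent centred Gaussian quadratic forms, each of rank at most $2K$ and bounded norm. It exceeds $c_\delta sT_0L$ with probability at most $e^{-c'sT_0L}$. A union bound over $2^{|S|}$ sets gives an event $\mathcal G$ of probability $1-o(1)$ on which $|S|\le2KsT_0$ and

$$
\Lambda(U^D)\le\exp(L|D|-c_\delta sT_0L)\qquad\text{for all }D\subseteq S\text{ with }|D|\ge\delta sT_0. \tag{C.3}
$$

*Step 3: a posterior draw misses the hidden set.* Let $U'$ be a posterior draw, with hidden set $S'$, and put $Z=\int\Lambda\,d\pi$. Since $Z$ is the density of the marginal law of the data, $\mathrm{pr}(Z<1/P)\le1/P$.

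For fixed $U$ and $U'$, let $D=S\cap S'$. The ratio $\Lambda(U')/\Lambda(U^D)$ depends only on the rows $F\cup S'$. These rows have the same law under $U$ as under $U^D$, so the ratio has mean one under $U$. Also $\pi(S'\supseteq D)\le\rho^{|D|}$ and $\rho e^L=KT_0$.

Write the posterior as $Z^{-1}\Lambda\,d\pi$, apply (C.3), and sum over $D\subseteq S$. This gives

$$
\mathrm{pr}\big(|S\cap S'|\ge\delta sT_0,\ \mathcal G,\ Z\ge1/P\big)\le P\,(2KT_0)^{2KsT_0}e^{-c_\delta sT_0L}\to0,
$$

because $\log T_0=o(L)$. Hence $|S\cap S'|/(sT_0)\to0$ in probability.

*Step 4: the risk.* With the side information, the optimal risk at time $t_j$ is

$$
E\|U_j^TU_j\|_F^2-E\|U_j^TU_j'\|_F^2 .
$$

For $D=S\cap S'$ we have $U_j^TU_j'=M_\emptyset(t_j)+(U_j)_D^TU_j'$. By the Cauchy–Schwarz inequality, the segment average of $\|(U_j)_D\|_F^2$ is at most a constant times

$$
\Big(\frac{|D|}{sT_0}\Big)^{1/2}\Big(\frac1{sT_0}\sum_{\text{inner}}\xi^4\Big)^{1/2},
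$$

which tends to zero in probability.

Thus, for $j$ uniform in the segment, $U_j^TU_j'\to\mathrm{diag}\{a_k\psi(p_k)\}$ in probability. Since $U'$ has the same law as $U$, uniform integrability and (S.1) show that the average risk tends to $\mathcal R^\star(\bar t)$.

### C.2 Upper bound without a hub

We replace the hub by exhaustive search. Fix $\eta>0$. For each sample draw an independent $z'\sim\mathcal N(0,I_P)$ and form

$$
x'=(x+\eta z')/(1+\eta^2)^{1/2},\qquad x''=x-z'/\eta .
$$

The noise terms of $x'$ and $x''$ are independent. The data $x'$ follow our model with weights $a_k/(1+\eta^2)$.

For every $A\subseteq[P]$ with $|A|\le3Ks$, run Algorithm 2 on $x'$ after first admitting all of $A$ at $w$. This gives $e^{O(sL)}$ candidate estimates.

With probability $1-o(1)$, one of the sets $A$ consists exactly of the coordinates with an episode alive in unit $w$. For this set, $\mu_k$ tends to $a_k/(1+\eta^2)$ in mean on that unit, so $w$ is secured for every component. Lemmas A.4 and A.5 then apply to this run. Letting $\theta\downarrow1$ and $\eta\downarrow0$, and using uniqueness of the maximizers, its average risk over the segment comes arbitrarily close to at most $\mathcal R^\star(\bar t)$.

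Select the candidate that minimizes the average, over all samples in the segment, of

$$
\|\hat\Sigma_j\|_F^2-2x''^T\hat\Sigma_jx''+2(1+\eta^{-2})\,\mathrm{tr}\,\hat\Sigma_j .
$$

Given the episodes, the factors and $x'$, each term has mean $\|\hat\Sigma_j\|_F^2-2g^TU_j^T\hat\Sigma_jU_jg$. Every candidate is constant on blocks and has bounded rank and norm. So, by part 3 of Lemma A.2, the average of these means equals the average of $\|\hat\Sigma_j-\Sigma_j^\star\|_F^2-\|\Sigma_j^\star\|_F^2$, up to $o(1)$ uniformly over candidates.

On $\Omega$, a deviation of fixed size from the conditional mean has probability at most $e^{-c'nT_0}$, by Bernstein's inequality. As $nT_0\gg sL$, a union bound covers all candidates. The selected candidate is therefore as good as the best one, up to $o(1)$. The probability of $\Omega^c$ is arbitrarily small and the loss is uniformly integrable, which completes the proof. ∎

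## D Proof of Theorem 4.3

We turn a planted clique instance into recordings with $2N$ subjects. A *slot* is a pair $(i,w)$ with $i\in[P]$ and $-1\le w<T$. Take

$$
n_1=P(T+1),\qquad k_1=\lceil Ks(T+1)L\rceil,\qquad n_2=2n,\qquad k_2=\lfloor n_2^{1/2}/L\rfloor,
$$

and identify the rows of the input with slots. For $C>2$ we have $k_1^2/n_1\asymp s^2TL^2/P\to0$, so Assumption 4 applies.

*Step 1: Gaussian copies.* Let $\varphi$ be the standard normal density. Replace each one by a draw from $\mathcal N(1/L,1)$. Replace each zero by a draw from the density proportional to $\{2\varphi(y)-\varphi(y-1/L)\}_+$. A fair bit becomes standard Gaussian up to total variation $e^{-c'L^2}$, which is negligible over all entries.

Append $3R-1$ matrices of pure noise. Mix the $3R$ matrices by an orthogonal matrix whose first column is constant and positive. The results have independent standard Gaussian noise, and have mean $L^{-1}(3R)^{-1/2}$ on the planted submatrix.

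We run $R$ trials. Each uses three of these matrices, with a common fresh random permutation of the rows. In the third matrix, replace each row by its sum divided by $n_2^{1/2}$. Each slot then supplies independent variables

$$
Y^0,Y^1\sim\mathcal N(\iota\lambda\omega,I_{n_2}),\qquad Y'\sim\mathcal N(\iota\lambda',1).
$$

Here $\iota$ indicates whether the slot is planted, and $\omega$ is an unknown unit vector common to all slots. The constants are known, with $\lambda^2\asymp n^{1/2}L^{-4}$ and $\lambda'^2\asymp L^{-5}$.

*Step 2: large episodes.* In this section put $\Xi=L^{18/(\kappa-4)}$ and $\varrho=\Xi^{1-\kappa/2}$, so that $\Xi\varrho=L^{-9}$. Call an episode *large* if $\xi^2>\Xi$, and *small* otherwise.

Draw the large episodes from the model. Call a data entry *occupied* if a large episode is alive on its coordinate at its time. Generate the occupied entries from the model with only the large episodes, and discard the factors used to do so.

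The expected number of episodes with $\xi^2>\varrho s$ is $O(\varrho^{-\kappa/2}T/T_c)$. This tends to zero for a large enough $C=C(\kappa)$. For the other large episodes beginning in one unit, $\sum\xi^2/(\varrho s)$ is compound Poisson with jumps at most one and bounded mean. It therefore has a bounded exponential moment.

So, with probability $1-o(1)$, the large episodes satisfy $\sum\xi^2/s=O(\varrho L)$ in every unit. With probability $1-O(Ts^2/P)$, no two of them overlap on a coordinate.

In that case the Gram matrix of the large loadings is diagonal. Given the occupied entries, the factors $g_{kl}$ of the samples $l$ are independent with laws $\mathcal N(\hat g_{kl},\sigma_{kl}^2)$. These parameters are computable, and $\sigma_{kl}\le1$. Given the episodes, $\hat g_{kl}$ is centred Gaussian with variance $O(\varrho L)$. Hence $\max\hat g_{kl}^2=O(\varrho L^2)$ with probability $1-o(1)$.

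Abandon the trial if any of these properties fails.

*Step 3: small episodes.* For each component $k$ and unit $w$, draw a Haar orthogonal $n_2\times n_2$ matrix $O_{kw}$ and an independent chi variable $\chi_{kw}$ with $n_2$ degrees of freedom. Abandon the trial if some $\chi_{kw}^2>2n_2$, which has probability $o(1)$.

The vectors $\chi_{kw}O_{kw}\omega$ are independent standard Gaussian vectors. Thus the variables

$$
g_{kl}=\hat g_{kl}+\sigma_{kl}(\chi_{kw}O_{kw}\omega)_l,\qquad l\text{ in unit }w,
$$

have the correct joint law with the occupied entries, although the reduction cannot compute them.

Let $\bar k=Ks(T+1)\,\mathrm{pr}(\xi^2\le\Xi)$. Give each slot $(i,w)$ a tentative episode, independently with probability $\bar k/k_1\le1/L$. Its component $k$ is uniform, it begins uniformly in unit $w$, and its amplitude is drawn conditionally on being small.

Let $v_l$ be its loading in $U$ at sample $l$, so that $v_l^2=O(\Xi/s)$. For each sample $l$ in unit $w+e$, with $e\in\{0,1\}$, let the slot contribute to coordinate $i$ the value

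$$
v_l\Big\{\frac{\sigma_{kl}\chi_{k,w+e}}{\lambda}(O_{k,w+e}Y^e)_l+\frac{\hat g_{kl}}{\lambda'}Y'\Big\}.
$$

This equals $\iota v_lg_{kl}$ plus centred Gaussian noise. The covariance matrix of that noise is known, and its norm is

$$
O\Big(\frac{\Xi n}{s\lambda^2}+\frac{\Xi n\varrho L^2}{s\lambda'^2}\Big)=O(\Xi L^5n^{-1/2}+L^{-1})=o(1).
$$

Sum the contributions to each coordinate. Slots whose values of $w$ have equal parity contribute to disjoint entries, so the total noise covariance still has norm $o(1)$. Add independent Gaussian noise to bring this covariance to the identity. Use the result for all unoccupied entries.

If nothing is planted, the output follows the model with only the large episodes.

If a clique is planted, the small episodes present are the tentative ones in planted slots. Sampling those slots with replacement changes their law by at most $k_1^2/n_1$ in total variation. Replacing the binomial number of episodes by a Poisson number changes it by at most $1/L$. The result is the Poisson process of small episodes in the model. A small episode overlaps a large one on the same coordinate with probability $O(Ts^2/P)$. Hence the episodes and data are jointly within $o(1)$ in total variation of the model of Section 2.2.

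*Step 4: from estimation to testing.* Let $\langle\cdot,\cdot\rangle$ be the Frobenius inner product averaged over $j$, with norm $\|\cdot\|$. Suppose that a polynomial-time estimator has risk at most $\mathcal R_0-4\delta$ along a subsequence, for some $\delta>0$.

Compute $\hat\Sigma$ from the first $N$ subjects. Put $W=\hat\Sigma/\|\hat\Sigma\|$, or $W=0$ if $\hat\Sigma=0$. Let $S_j$ be the sample second moment matrix of the other $N$ subjects at time $t_j$. The trial rejects if $\langle W,S-I\rangle^2>\delta/2$. Abandoned trials do not reject.

Given the episodes and $W$, the statistic $\langle W,S-I\rangle$ has mean $\langle W,\Sigma^\star\rangle$ and variance at most $2\max_j\|I+\Sigma_j^\star\|_2^2/(NJ)$.

If nothing is planted, then $\max_j\|\Sigma_j^\star\|_F=O(\varrho L)=o(1)$ unless the trial is abandoned. Each trial therefore rejects with probability $O\{1/(NJ)\}=o(1/R)$.

Under the model, $\|\Sigma^\star\|^2\to\mathcal R_0$ in probability by (S.1). Since $T\le T_c$, the proof of part 1 of Lemma A.2 shows that $\max_j\|\Sigma_j^\star\|_2$ is bounded in probability. By Markov's inequality, with probability at least $2\delta/\mathcal R_0$,

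$$
\mathcal R_0-2\delta\ge\|\hat\Sigma-\Sigma^\star\|^2\ge\|\Sigma^\star\|^2-\langle W,\Sigma^\star\rangle^2 .
$$

So, if a clique is planted, each trial rejects with probability at least $2\delta/\mathcal R_0-o(1)$.

After Step 1, the trials are independent given the planted submatrix. Declaring a clique when any trial rejects is therefore a polynomial-time test with vanishing error. This contradicts Assumption 4. ∎

## E Known Results

*Bernstein's inequality* (Vershynin, 2010). The average of $m$ independent centred variables with bounded sub-exponential norms exceeds $\eta\le1$ in absolute value with probability at most $2e^{-c'm\eta^2}$. For independent centred Gaussian vectors $y_1,\dots,y_m\in\mathbb R^d$ with covariances of bounded spectral norm, a $1/4$-net of the sphere then gives

$$
\mathrm{pr}\Big\{\Big\|m^{-1}\sum_l(y_ly_l^T-Ey_ly_l^T)\Big\|_2>\eta\Big\}\le2\cdot9^de^{-c'm\eta^2}. \tag{E.1}
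$$

A compound Poisson sum with intensity $O(s)$ and bounded jumps similarly deviates from its mean by more than $\eta s$ with probability at most $2e^{-c's\eta^2}$.

*Poisson approximation* (Barbour & Hall, 1984). The total variation distance between $\mathrm{Binomial}(m,p)$ and $\mathrm{Poisson}(mp)$ is at most $p$.
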